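# BROWDER, ROCKAFELLAR AND MOREAU THEOREMS FOR MAXIMAL η-MONOTONE MAPPINGS WITH REGULAR KERNELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The resolvent technique for η-monotone mappings assumes the range condition $(I+\lambda M)(H)=H$. In this paper, we determine when that condition holds in a real Hilbert space, provided the kernel is *regular*: η is skew, and $\eta(\cdot,w)$ is strongly monotone and Lipschitz continuous uniformly in $w$. No convexity, weak continuity or closeness to $u-v$ is required of η. If the domain of $M$ has interior points, the range condition holds exactly when $M$ has no proper η-monotone extension and the closure of its domain is η-convex. We also prove Rockafellar's sum theorem, characterize the proper lower semicontinuous functions with maximal η-subdifferential, and characterize surjectivity. For skew $C^1$ kernels satisfying only the customary hypotheses, every demicontinuous η-monotone mapping on $H$ is still maximal. An example shows that this fails for Lipschitz kernels.

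*Key words and phrases:* Maximal η-monotone mapping, Resolvent operator, Variational-like inequality, Sum theorem, η-subdifferential, Barycenter.

2020 *Mathematics Subject Classification.* 47H05; 47J22; 49J40.

## 1. INTRODUCTION

Resolvent methods for variational inequalities rest on a few theorems which guarantee that resolvents exist. Minty [16] proved that a monotone mapping $M$ with no proper monotone extension satisfies $(I+\lambda M)(H)=H$. Continuous monotone mappings have this property [4, 16], and so do subdifferentials of proper lower semicontinuous convex functions [17]. Rockafellar showed that it passes to sums under an interior condition [20], and described when such a mapping is onto [19]; see also [2].

Huang and Fang [9] replaced the difference $u-v$ in the definition of monotonicity by a kernel $\eta(u,v)$, and made the range condition part of the definition of a maximal η-monotone mapping. Jin [10] used the resulting resolvent to solve mixed quasi-variational inequalities, under conditions on the constants that make an iteration contractive. This approach leaves open which mappings are maximal, and whether the inclusions are solvable when there is no contraction.

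The earlier existence results for variational-like inequalities that are closest to ours impose a convexity property on $v\mapsto\langle x,\eta(v,u)\rangle$: affinity in [1], convexity in [8], and diagonal quasi-concavity in [7]. These properties fail for very simple nonlinear kernels (Example 4.10). When $\eta(u,v)$ is a duality map evaluated at $u-v$, one has the theory of accretive operators [5, 15, 18], which relies on a norm that a general kernel does not supply. Recent surjectivity theorems for nonmonotone mappings [3] assume a distinguished zero together with compactness or weak continuity properties.

Our purpose is to prove the basic existence theorems for nonlinear kernels. For regular kernels (Definition 2.1), with no restriction on their constants, we obtain:

- a necessary and sufficient condition for maximality (Theorem 4.1), which becomes geometric when the domain has interior points (Theorem 4.2);
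- maximality of demicontinuous η-monotone mappings on $H$ (Corollary 4.3), and of sums under Rockafellar's condition (Theorem 4.4);
- a characterization of the proper lower semicontinuous functions whose η-subdifferential is maximal (Theorem 4.5);
- a surjectivity criterion, and strong convergence of the resolvents when a zero exists (Theorem 4.6).

Theorem 4.8 treats demicontinuous perturbations when the kernel is only locally regular. Examples 4.10 and 4.11 show that the additional hypotheses on the domain and on the kernel cannot be omitted.

The main idea is to take weak limits of the *mappings* $\eta(\cdot,u_\alpha)$. Such a limit need not have the form $\eta(\cdot,u)$, but it is still strongly monotone, and its zero can replace a weak limit of the points $u_\alpha$. Related devices are Karcher's center of mass [11] and the asymptotic center arguments used for accretive operators [18]. Our finite-dimensional step follows the classical pattern of [6, 13], and our convexification of graphs follows [22].

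## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, and let $B(a,r)$ denote a closed ball. Multivalued mappings $M:H\to2^H$ may have empty values, and $\operatorname{Dom}M=\{u:Mu\ne\emptyset\}$. Given $F:H\to H$, we consider the problem of finding $u\in H$ such that

$$0\in Fu+Mu.\tag{2.1}$$

Two special cases are the following.

(I) With $Fu=N(Su,Tu)$, this is problem (2.3) of [10] when $g=I$ and $M$ does not depend on its second argument. We do not treat that dependence here.

(II) For a proper function $\varphi:H\to\mathbb R\cup\{+\infty\}$ and $u\in\operatorname{Dom}\varphi$, let

$$\partial_\eta\varphi(u)=\{x:\varphi(v)\ge\varphi(u)+\langle x,\eta(v,u)\rangle\text{ for all }v\in H\}$$

be the η-subdifferential [7, 14]. With $M=\partial_\eta\varphi$, problem (2.1) is the variational-like inequality

$$\langle Fu,\eta(v,u)\rangle\ge\varphi(u)-\varphi(v)\qquad\text{for all }v\in H.\tag{2.2}$$

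**Definition 2.1.** For $\eta:H\times H\to H$ and $0<\delta\le\tau$, consider the conditions

$$\eta(u,v)=-\eta(v,u),\tag{2.3}$$

$$\langle\eta(u,w)-\eta(v,w),u-v\rangle\ge\delta\|u-v\|^2,\tag{2.4}$$

$$\|\eta(u,w)-\eta(v,w)\|\le\tau\|u-v\|.\tag{2.5}$$

A kernel satisfying (2.3) is called

(i) *standard* if (2.4) and (2.5) hold whenever $w=v$;

(ii) *regular* if they hold for all $u,v,w$;

(iii) *locally regular* if it is standard and continuous, and each point has a neighborhood $U$ such that (2.4) and (2.5) hold for $u,v,w\in U$, with constants depending on $U$.

The inequalities in (i) are the strong monotonicity and Lipschitz continuity assumed in [9, 10]. A standard kernel of class $C^1$ is locally regular, since $\langle D_1\eta(a,a)w,w\rangle\ge\delta\|w\|^2$.

If $g$ and $\psi$ are strongly monotone and Lipschitz continuous, and $\psi$ is odd, then $g(u)-g(v)$ and $\psi(u-v)$ are regular kernels. So is $u-v+k(u,v)$, for every skew $k$ that is a uniform contraction in its first variable. Sums of regular kernels are regular.

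**Definition 2.2.** A mapping $M:H\to2^H$ is called

(i) *η-monotone* if $\langle x-y,\eta(v,u)\rangle\ge0$ whenever $x\in Mv$ and $y\in Mu$;

(ii) *strongly η-monotone* if the same expression is at least $r\|v-u\|^2$ for some fixed $r>0$;

(iii) *inextensible* if it is η-monotone and has no proper η-monotone extension;

(iv) *maximal η-monotone* if it is η-monotone and $(I+\lambda M)(H)=H$ for every $\lambda>0$.

A single-valued mapping is *demicontinuous* if it is continuous from the norm topology to the weak topology. Such a mapping is locally bounded, because weakly convergent sequences are bounded.

**Lemma 2.1** ([9]; see [10, Lemmas 2.3 and 2.4]). *Let η be standard and $M$ be maximal η-monotone. Then $M$ is inextensible, and $J_\lambda=(I+\lambda M)^{-1}$ is single-valued and $\tau/\delta$-Lipschitz continuous.*

The Lipschitz estimate holds on $(I+\lambda M)(H)$ for every η-monotone $M$, since

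$$\delta\|v-u\|^2\le\langle v-u+\lambda(x-y),\eta(v,u)\rangle.$$

Suppose that η is standard and continuous and that $M$ is inextensible. Then the values of $M$ are closed and convex. Moreover, $v_n\to v$, $x_n\in Mv_n$ and $x_n\rightharpoonup x$ imply $x\in Mv$. Both facts follow directly from Definition 2.2.

**Lemma 2.2.** *Let $f_1,\dots,f_n$ be real upper semicontinuous functions on the simplex $\{m\in\mathbb R_+^n:\sum m_i=1\}$. If $\sum m_if_i(m)\ge0$ for every $m$, then some $m$ satisfies $f_i(m)\ge0$ for all $i$.*

*Proof.* Each $m$ belongs to one of the closed sets $\{f_i\ge0\}$ for which $m_i>0$. By the Knaster–Kuratowski–Mazurkiewicz theorem [12], these sets have a common point. □

## 3. η-BARYCENTERS

In this section η is regular. Let $\mathcal G$ be the set of δ-strongly monotone, τ-Lipschitz mappings $g:H\to H$. This set is convex and closed under pointwise weak convergence. Each $g\in\mathcal G$ is a bijection whose inverse is $1/\delta$-Lipschitz [23]. Writing $b(g)=g^{-1}(0)$, we have

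$$\|u-b(g)\|\le\delta^{-1}\|g(u)\|.\tag{3.1}$$

Since $-\eta(w,\cdot)\in\mathcal G$, we also have

$$\eta(w,B(a,\rho))\supset B(\eta(w,a),\delta\rho).\tag{3.2}$$

**Definition 3.1.** The *η-barycenter* of $v_1,\dots,v_n$, with weights $m_i\ge0$ and $\sum m_i=1$, is

$$b=b\Big(\sum m_i\eta(\cdot,v_i)\Big).$$

A set is *η-convex* if it contains all η-barycenters of its points. A function φ is *η-convex* if $\varphi(b)\le\sum m_i\varphi(v_i)$ whenever $v_i\in\operatorname{Dom}\varphi$.

By (3.1), the barycenter depends continuously on the points and the weights. For $\eta(u,v)=u-v$ these are the usual notions.

For $D\subset H$, let $\mathcal G(D)$ be the closure of the convex hull of $\{\eta(\cdot,v):v\in D\}$ under pointwise weak convergence. It is a convex subset of $\mathcal G$.

**Lemma 3.1.**

(1) *If $D$ is closed and η-convex, then $b(g)\in D$ for all $g\in\mathcal G(D)$.*

(2) *Every bounded net $(u_\alpha)$ has a subnet along which $\eta(\cdot,u_\alpha)$ converges pointwise weakly. The limit belongs to $\mathcal G(D)$ for every set $D$ that eventually contains the subnet.*

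*Proof.* (1) Put $u=b(g)$. Then $0=g(u)$ lies in the weak closure of the convex hull of $\eta(u,D)$, and hence in its norm closure. By (3.1), $u$ is a limit of η-barycenters of points of $D$.

(2) For each $v$, the vectors $\eta(v,u_\alpha)$ lie in a weakly compact ball. Apply Tychonoff's theorem. □

**Definition 3.2.** An *average* of $M$ is a pair $(g,c)$ of the form

$$g(u)=\sum_{i=1}^n m_i\eta(u,v_i),\qquad c(u)=\sum_{i=1}^n m_i\langle x_i,\eta(u,v_i)\rangle,$$

where $x_i\in Mv_i$, $m_i\ge0$ and $\sum m_i=1$.

The averages of $M$ form a convex set, and each $c$ is Lipschitz continuous. If $M$ is η-monotone, then

$$\langle x,g(v)\rangle\ge c(v)\qquad\text{whenever }x\in Mv.\tag{3.3}$$

**Lemma 3.2.** *Let $M$ be maximal η-monotone.*

(1) *If $g\in\mathcal G$, $b=b(g)$, $v=J_\lambda b$ and $x=(b-v)/\lambda$, then $x\in Mv$ and*
$$\langle x,g(v)\rangle\le-\delta\|v-b\|^2/\lambda.$$

(2) *If $b\in\overline{\operatorname{Dom}M}$, then $J_\lambda b\to b$ as $\lambda\to0$.*

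(3) *The set $\overline{\operatorname{Dom}M}$ is η-convex, and $c(b(g))\le0$ for every average $(g,c)$ of $M$.*

*Proof.* Assertion (1) is the strong monotonicity of $g$. If $x\in Mv$, then $v=J_\lambda(v+\lambda x)$, so (2) follows from Lemma 2.1.

For an average $(g,c)$ and $b=b(g)$, assertion (1) and (3.3) give

$$\delta\|J_\lambda b-b\|^2\le-\lambda c(J_\lambda b).$$

As $c$ is Lipschitz continuous, it follows that $J_\lambda b\to b$ and $c(b)\le0$. Thus barycenters of points of $\operatorname{Dom}M$ lie in its closure, and continuity of barycenters gives (3). □

**Lemma 3.3.** *Let $M$ be inextensible and $\operatorname{int}\operatorname{Dom}M\ne\emptyset$. Every interior point $a$ of $\overline{\operatorname{Dom}M}$ is the center of a ball $B(a,\rho)\subset\operatorname{Dom}M$ on which $M$ is bounded. For any such ball there is a constant $C$ with*

$$\langle x,\eta(v,a)\rangle\ge\delta\rho\|x\|-C(1+\|v\|)\qquad\text{whenever }x\in Mv.\tag{3.4}$$

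*Proof.* We first prove (3.4). If $x\ne0$, take $w=a+\rho x/\|x\|$ and $y\in Mw$. By (2.3), (2.4) and η-monotonicity,

$$\langle x,\eta(v,a)\rangle\ge\delta\rho\|x\|+\langle x,\eta(v,w)\rangle\ge\delta\rho\|x\|+\langle y,\eta(v,w)\rangle,$$

which gives (3.4).

Next, take a ball $B_0\subset\operatorname{Dom}M$. By η-monotonicity, it is covered by the closed sets

$$E_n=\{w\in B_0:\langle x,\eta(w,v)\rangle\le n\text{ for all }v\in B_0,\ x\in Mv\}.$$

By Baire's theorem, some $E_n$ contains a ball $B(a_0,2\rho_0)$. If $v\in B(a_0,\rho_0)$ and $0\ne x\in Mv$, the choice $w=v+\rho_0x/\|x\|$ gives $\delta\rho_0\|x\|\le n$. Hence (3.4) holds for $a_0,\rho_0$.

Now let $a$ be interior to $\overline{\operatorname{Dom}M}$. For small $\theta>0$, (3.2) gives $w\in\overline{\operatorname{Dom}M}$ with $\eta(a,w)+\theta\eta(a,a_0)=0$. After moving $w$ slightly, we have $w\in\operatorname{Dom}M$, and the mapping $G=\eta(\cdot,w)+\theta\eta(\cdot,a_0)$ has norm at most $\theta\delta\rho_0/2$ near $a$. For $v$ near $a$ and $x\in Mv$, therefore,

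$$\tfrac12\theta\delta\rho_0\|x\|\ge\langle x,G(v)\rangle\ge\theta\delta\rho_0\|x\|-C'.$$

So $M$ is bounded on an open neighborhood of $a$ in which its domain is dense. Taking weak limits of values shows that this neighborhood lies in $\operatorname{Dom}M$. □

## 4. MAIN RESULTS

We begin with the general criterion. For $\eta(u,v)=u-v$ and $D=H$, condition (B) below is automatic and (C) is inextensibility, so the criterion reduces to Minty's theorem.

**Theorem 4.1.** *Let η be regular, let $M$ be η-monotone with nonempty graph, and let $D\supset\operatorname{Dom}M$ be closed and η-convex. Then $M$ is maximal η-monotone if and only if both of the following hold:*

(B) *$c(b(g))\le0$ for every average $(g,c)$ of $M$;*

(C) *if $g\in\mathcal G(D)$ and $y\in H$ satisfy $\langle x-y,g(v)\rangle\ge0$ whenever $x\in Mv$, then $y\in M(b(g))$.*

*Proof.* Let $M$ be maximal. Lemma 3.2 gives (B). In (C), put $b=b(g)$, $v=J_1(b+y)$ and $x=b+y-v$. Then

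$$0\le\langle b-v,g(v)\rangle\le-\delta\|v-b\|^2,$$

so $v=b$ and $y=x\in Mb$.

Conversely, (B) and (C) pass from $M$ to $\lambda M$, so it suffices to solve $z\in u+Mu$. Fix $(v_0,x_0)$ in the graph, and let $\alpha=\{(v_i,x_i)\}$ be a finite subset of the graph containing it. Let $b=b(m)$ be the barycenter of the $v_i$ with weights $m$, and set

$$f_i(m)=\langle x_i+b-z,\eta(v_i,b)\rangle.$$

By (B), $\sum m_if_i(m)=-c(b)\ge0$. Lemma 2.2 gives $b_\alpha\in D$ such that

$$\langle x+b_\alpha-z,\eta(v,b_\alpha)\rangle\ge0\qquad\text{for all }(v,x)\in\alpha.\tag{4.1}$$

The choice $(v,x)=(v_0,x_0)$ yields

$$\|b_\alpha-v_0\|\le(\tau/\delta)\|v_0+x_0-z\|.\tag{4.2}$$

Order the sets α by inclusion. Along a subnet, $b_\alpha\rightharpoonup p$, $\|b_\alpha-p\|\to R$, and $\eta(\cdot,b_\alpha)$ converges pointwise weakly to some $g\in\mathcal G(D)$. By (2.3) and (2.4),

$$\langle b_\alpha-p,\eta(v,b_\alpha)\rangle\le\langle b_\alpha-p,\eta(v,p)\rangle-\delta\|b_\alpha-p\|^2.$$

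The right side tends to $-\delta R^2$. Hence (4.1) implies

$$\langle x+p-z,g(v)\rangle\ge\delta R^2\qquad\text{whenever }x\in Mv.\tag{4.3}$$

By (C), $z-p\in M(b(g))$. We may therefore take $v=b(g)$ in (4.3), which gives $R=0$. Thus $g=\eta(\cdot,p)$, $b(g)=p$ and $z\in p+Mp$. □

**Theorem 4.2.** *Let η be regular and let $M$ be η-monotone with $\operatorname{int}\operatorname{Dom}M\ne\emptyset$. Then $M$ is maximal η-monotone if and only if it is inextensible and $\overline{\operatorname{Dom}M}$ is η-convex.*

*Proof.* Necessity follows from Lemmas 2.1 and 3.2. For sufficiency, put $D=\overline{\operatorname{Dom}M}$ and choose $a,\rho$ as in Lemma 3.3.

We claim that $c(b(g))\le0$ for every $g\in\mathcal G(D)$ and every continuous function $c$ that satisfy (3.3). For $0<s<1$, let $G=(1-s)g+s\eta(\cdot,a)$. By Lemma 3.1, $b_s=b(G)\in D$, so there are $v_n\to b_s$ and $x_n\in Mv_n$. For large $n$ we have $\|G(v_n)\|\le s\delta\rho$. By (3.3) and (3.4),

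$$s\delta\rho\|x_n\|\ge\langle x_n,G(v_n)\rangle\ge(1-s)c(v_n)+s\delta\rho\|x_n\|-sC(1+\|v_n\|).$$

Hence $(1-s)c(b_s)\le sC(1+\|b_s\|)$. By (3.1), $b_s\to b(g)$ as $s\to0$, and the claim follows. In particular, (B) holds.

Now let $g,y$ be as in (C), and let $x_0\in Mv_0$. For $0<t<1$, the claim applies to

$$g_t=(1-t)g+t\eta(\cdot,v_0),\qquad c_t(v)=\langle y,g_t(v)\rangle+t\langle x_0-y,\eta(v,v_0)\rangle.$$

It gives $\langle x_0-y,\eta(v_0,b(g_t))\rangle\ge0$. Letting $t\to0$, we get $\langle x_0-y,\eta(v_0,b(g))\rangle\ge0$. Since $M$ is inextensible, $y\in M(b(g))$. Theorem 4.1 now applies. □

**Corollary 4.3.** *If η is regular, every demicontinuous η-monotone mapping $F:H\to H$ is maximal η-monotone.*

*Proof.* Suppose that $\langle Fv-y,\eta(v,u)\rangle\ge0$ for all $v$. Given $e\in H$, choose $v_t$ with $\eta(v_t,u)=te$ and let $t\downarrow0$. Then $v_t\to u$, so $\langle Fu-y,e\rangle\ge0$. Thus $y=Fu$, and $F$ is inextensible. Apply Theorem 4.2. □

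**Theorem 4.4.** *Let η be regular, and let $M_1,M_2$ be maximal η-monotone with*
$$\operatorname{Dom}M_1\cap\operatorname{int}\operatorname{Dom}M_2\ne\emptyset.$$
*Then $M_1+M_2$ is maximal η-monotone.*

*Proof.* We use Theorem 4.1 with $D=D_1\cap D_2$, where $D_k=\overline{\operatorname{Dom}M_k}$. Condition (B) for the sum follows by adding the conditions for $M_1$ and $M_2$.

In (C) we may assume $y=0$, by replacing $M_1$ with $M_1-y$. So let $g\in\mathcal G(D)$ satisfy

$$\langle x_1+x_2,g(v)\rangle\ge0\qquad\text{whenever }x_k\in M_kv,\tag{4.4}$$

and put $u=b(g)$. Choose $a\in\operatorname{Dom}M_1\cap\operatorname{int}\operatorname{Dom}M_2$, and let ρ be given by Lemma 3.3 for $M_2$.

We first show that averages $(g_k,c_k)$ of $M_k$ satisfy

$$g_1(u)=g_2(u)\quad\Longrightarrow\quad c_1(u)+c_2(u)\le0.\tag{4.5}$$

Assume $g_1(u)=g_2(u)$, and fix $s\in(0,1)$. For $t\in(0,1)$ set

$$G_k=(1-t)g+t(1-s)g_k+ts\,\eta(\cdot,a)\in\mathcal G(D_k),\qquad b=b(G_1)\in D_1.$$

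By (3.1), $\|b-u\|=O(t)$. Therefore

$$\|G_2(b)\|=\|G_2(b)-G_1(b)\|\le2\tau t\|b-u\|=O(t^2).$$

For small $t$, the point $b$ thus lies in the open set $W=\{w:\|G_2(w)\|<ts\delta\rho\}$.

By (3.2), each $w\in W$ is the zero of a mapping obtained from $G_2$ by replacing $a$ with a point of $B(a,\rho)$. Lemma 3.1 gives $W\subset D_2$, and Lemma 3.3 then gives $W\subset\operatorname{Dom}M_2$.

By Lemma 3.2, there are points $v\in W$ arbitrarily close to $b$, and $x_1\in M_1v$, with $\langle x_1,G_1(v)\rangle\le0$. Pick $x_2\in M_2v$. From (4.4), (3.3), (3.4) and the η-monotonicity of $M_1$ at $a$, we obtain

$$\begin{aligned}ts\delta\rho\|x_2\|&\ge\langle x_1,G_1(v)\rangle+\langle x_2,G_2(v)\rangle\\&\ge t(1-s)\big(c_1(v)+c_2(v)\big)+ts\big(\delta\rho\|x_2\|-C'(1+\|v\|)\big),\end{aligned}$$

where $C'$ does not depend on $s,t,v$. Hence

$$(1-s)(c_1(v)+c_2(v))\le sC'(1+\|v\|).$$

Letting $v\to b$, then $t\to0$, and then $s\to0$ proves (4.5).

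Now let $\mathcal C\subset H\times\mathbb R$ consist of all pairs $(g_1(u)-g_2(u),r)$ with $r\le c_1(u)+c_2(u)$, where $(g_k,c_k)$ ranges over the averages of $M_k$. This set is convex, and by (4.5) it misses $\{0\}\times(0,\infty)$. By (3.2) and the boundedness of $M_2$ on $B(a,\rho)$, it contains $B(0,\delta\rho)\times(-\infty,-r_0]$ for some $r_0$.

There is therefore a closed separating hyperplane, and it is not vertical. So some $\xi\in H$ satisfies $r\le\langle\xi,e\rangle$ for all $(e,r)\in\mathcal C$. For one-point averages this says

$$\langle x_1-\xi,\eta(v_1,u)\rangle+\langle x_2+\xi,\eta(v_2,u)\rangle\ge0\qquad\text{whenever }x_k\in M_kv_k.$$

The infima of the two terms over their graphs thus have a nonnegative sum. Neither infimum is positive: otherwise inextensibility would put $(u,\xi)$ or $(u,-\xi)$ in the corresponding graph, and the term vanishes there. Both infima are therefore zero. By inextensibility, $\xi\in M_1u$ and $-\xi\in M_2u$, which proves (C). □

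**Theorem 4.5.** *Let η be regular, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. Then $\partial_\eta\varphi$ is maximal η-monotone if and only if φ is η-convex.*

*Proof.* The mapping $\partial_\eta\varphi$ is η-monotone by (2.3). Suppose it is maximal. Any point of its graph gives a bound

$$\varphi(v)\ge-C(1+\|v\|).\tag{4.6}$$

Let $b$ be the barycenter of points $v_i\in\operatorname{Dom}\varphi$ with weights $m_i$. Average the subgradient inequalities at $J_\lambda b$ and use Lemma 3.2(1). This gives

$$\sum m_i\varphi(v_i)\ge\varphi(J_\lambda b)+\delta\|J_\lambda b-b\|^2/\lambda.$$

By (4.6), $J_\lambda b\to b$ as $\lambda\to0$. Lower semicontinuity yields $\varphi(b)\le\sum m_i\varphi(v_i)$.

Conversely, let φ be η-convex. Choose $a\in\operatorname{Dom}\varphi$ and $r>0$ with $\varphi\ge\varphi(a)-1$ on $B(a,r)$. For $a\ne v\in\operatorname{Dom}\varphi$, put $t=\min\{1,\delta r/(\tau\|v-a\|)\}$. By (3.1), the barycenter of $a,v$ with weights $1-t,t$ lies in $B(a,r)$. Hence $\varphi(v)\ge\varphi(a)-1/t$, and (4.6) holds again.

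Since $\lambda\partial_\eta\varphi=\partial_\eta(\lambda\varphi)$, it suffices to solve $z\in u+\partial_\eta\varphi(u)$. For a finite set $\alpha=\{v_i\}\subset\operatorname{Dom}\varphi$ containing $a$, apply Lemma 2.2 to

$$f_i(m)=\varphi(v_i)-\varphi(b(m))+\langle b(m)-z,\eta(v_i,b(m))\rangle.$$

We obtain $b_\alpha$ such that, for all $v\in\alpha$,

$$\varphi(b_\alpha)\le\varphi(v)+\langle b_\alpha-z,\eta(v,b_\alpha)\rangle\le\varphi(v)+\langle v-z,\eta(v,b_\alpha)\rangle-\delta\|v-b_\alpha\|^2.\tag{4.7}$$

Taking $v=a$ and using (4.6), we see that $b_\alpha$ and $\varphi(b_\alpha)$ are bounded. Along a subnet, $\varphi(b_\alpha)\to\ell$ and $\eta(\cdot,b_\alpha)\to g$ pointwise weakly. Put $u=b(g)$.

Each set $\{\varphi\le\ell+\varepsilon\}$ is closed and η-convex, so Lemma 3.1 gives $\varphi(u)\le\ell$. Since $\eta(u,b_\alpha)\rightharpoonup0$, the choice $v=u$ in (4.7) shows that $b_\alpha\to u$ strongly. The first inequality in (4.7) now passes to the limit and gives $z-u\in\partial_\eta\varphi(u)$. □

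**Theorem 4.6.** *Let η be regular and $M$ be maximal η-monotone.*

(I) *If $x_n\in Mu_n$, $x_n\to y$ and $(u_n)$ is bounded, then $y\in M(H)$.*

(II) *$M(H)=H$ if and only if $M^{-1}$ is bounded on a neighborhood of each point of $H$.*

(III) *If $M$ has a zero, then for every $z$ the resolvents $J_\lambda z$ converge strongly to a zero as $\lambda\to\infty$. Otherwise $\|J_\lambda z\|\to\infty$.*

*Proof.* (I) Along a subnet, $\eta(\cdot,u_n)\to g$ pointwise weakly. For $x\in Mv$, the inequalities $\langle x-x_n,\eta(v,u_n)\rangle\ge0$ give $\langle x-y,g(v)\rangle\ge0$. By (C) with $D=H$, we have $y\in M(b(g))$.

(II) Let $M^{-1}$ be locally bounded. By (I), $M(H)$ is closed. Let $y_0\in Mu_0$, and for $y\in H$ put

$$u_\lambda=J_\lambda(u_0+\lambda y),\qquad x_\lambda=y-(u_\lambda-u_0)/\lambda\in Mu_\lambda.$$

Lemma 2.1 gives $\|x_\lambda-y_0\|\le(1+\tau/\delta)\|y-y_0\|$. For $y$ near $y_0$, the points $u_\lambda$ are therefore bounded, and $x_\lambda\to y$ as $\lambda\to\infty$. By (I), $M(H)$ is also open, so it equals $H$.

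Conversely, let $M(H)=H$, $x_n\in Mu_n$ and $x_n\to y$. Put $e_n=\eta(u_n,0)$. For $w\in H$, choose $v$ with $y+w\in Mv$. Since $\|\eta(u_n,v)-e_n\|\le\tau\|v\|$, η-monotonicity gives

$$\langle w,e_n\rangle\le\|x_n-y\|\,\|e_n\|+C_w.$$

By the uniform boundedness principle, $e_n/(1+\|x_n-y\|\|e_n\|)$ is bounded. Hence $(e_n)$ and $(u_n)$ are bounded, as required.

(III) Put $u_\lambda=J_\lambda z$. If $M$ has no zero, the assertion follows from (I). Otherwise $u_\lambda$ is bounded by Lemma 2.1, and

$$\langle z-u_\lambda,\eta(u_\lambda,v)\rangle\ge0\qquad\text{for all }v\in M^{-1}(0).\tag{4.8}$$

By the proof of (I), every sequence $\lambda_n\to\infty$ has a subnet along which $\eta(u_\lambda,p)\rightharpoonup0$ for some zero $p$ of $M$. By (4.8),

$$\delta\|u_\lambda-p\|^2\le\langle z-p,\eta(u_\lambda,p)\rangle\to0.$$

Hence $\langle z-p,\eta(p,v)\rangle\ge0$ for all zeros $v$. Two zeros $p,p'$ with this property satisfy $\langle p'-p,\eta(p,p')\rangle\ge0$, so they coincide. Thus the whole curve converges. □

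**Corollary 4.7.** *Let η be regular, $F:H\to H$ be demicontinuous and η-monotone, and $M$ be maximal η-monotone. Suppose that $\operatorname{Dom}M$ is bounded, or that for some $a\in\operatorname{Dom}M$,*

$$\langle Fu,\eta(u,a)\rangle/\|u\|\to\infty\qquad\text{as }\|u\|\to\infty.$$

*Then problem (2.1) has a solution. This includes problem (2.2) when φ is proper, lower semicontinuous and η-convex.*

*Proof.* The sum $F+M$ is maximal by Corollary 4.3 and Theorem 4.4. If $y\in Fu+Mu$ and $x_a\in Ma$, then

$$\langle Fu,\eta(u,a)\rangle\le\tau\|y-x_a\|\,\|u-a\|.$$

Under either hypothesis, $(F+M)^{-1}$ is bounded on bounded sets, and Theorem 4.6 applies. The last assertion follows from Theorem 4.5. □

We next weaken the assumption on the kernel.

**Theorem 4.8.** *Let η be locally regular; for instance, let it be standard and of class $C^1$. Let $F:H\to H$ be demicontinuous and η-monotone, and let $M$ be maximal η-monotone. Then $F$ and $F+M$ are maximal η-monotone. If $F$ is strongly η-monotone, problem (2.1) has exactly one solution.*

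*Proof.* The assertion about $F$ is the case $M=0$. By scaling, it suffices to show that $Y=(I+F+M)(H)$ is closed and open.

If $u_n+Fu_n+x_n\to z$ with $x_n\in Mu_n$, the estimate following Lemma 2.1 shows that $u_n$ converges to some $u$. Then $x_n\rightharpoonup z-u-Fu\in Mu$. So $Y$ is closed.

Let $z_0=a+Fa+x_a$ with $x_a\in Ma$. Choose $U=B(a,r)$ on which $F$ is bounded and (2.4), (2.5) hold with constants $\delta',\tau'$. We use the following local form of (3.1). If $g:U\to H$ is $\delta'$-strongly monotone and Lipschitz continuous, and $\|y-g(a)\|<\delta'r$, then $g(b)=y$ for exactly one $b\in U$, and

$$\|b-a\|\le\|y-g(a)\|/\delta'.\tag{4.9}$$

Indeed, the variational inequality for $g-y$ on $U$ has a solution by the contraction principle. Testing it at $a$ gives (4.9), so the solution is interior. By Lemma 2.1, the resolvents of $M$ also satisfy

$$\|J_\lambda b-a\|\le(\tau/\delta)(\|b-a\|+\lambda\|x_a\|).\tag{4.10}$$

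Let $V\subset U$ be a sufficiently small ball about $a$. By (4.9) and (4.10), each convex combination of mappings $\eta(\cdot,v_i)$ with $v_i\in V$ has a unique zero $b\in U$. This zero depends continuously on the weights, and $J_\lambda b\in U$ for small λ. The proof of Lemma 3.2 therefore gives (B) for $M|_V$. For $F|_V$, condition (B) follows from (3.3) at $v=b$.

We can now repeat the derivation of (4.1)–(4.3) for $(F+M)|_V$, with $v_0=a$. For $z$ near $z_0$, it gives $p$, $R$ and a $\delta'$-strongly monotone, $\tau'$-Lipschitz mapping $g$ on $U$ such that $\|g(a)\|\le\tau^2\|z-z_0\|/\delta$ and

$$\langle x+Fv+p-z,g(v)\rangle\ge\delta'R^2\qquad(v\in V,\ x\in Mv).\tag{4.11}$$

As before, $R=0$ implies $g=\eta(\cdot,p)$.

Let $z$ be close enough to $z_0$, and fix $e\in H$ and $\theta>0$. By (4.9) and (4.10), for small $t>0$ there is $b_t\in U$ with $g(b_t)=te$ and $v_t=J_{\theta t}b_t\in V$. Put

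$$x_t=(b_t-v_t)/(\theta t)\in Mv_t,\qquad L=\sup_{v\in U}\|Fv+p-z\|.$$

Writing $g(v_t)=te+g(v_t)-g(b_t)$ in (4.11), we get

$$\langle x_t+Fv_t+p-z,e\rangle\ge\delta'R^2/t+\theta\big(\delta'\|x_t\|^2-\tau'L\|x_t\|\big).$$

As $t\to0$, this shows that $x_t$ stays bounded and that $R=0$. Consequently $b_t\to p$ and $v_t\to p$. A weak cluster point $x$ of $x_t$ belongs to $Mp$ and satisfies

$$\langle x+Fp+p-z,e\rangle\ge-\theta(\tau'L)^2/(4\delta').$$

Since $e$ and θ are arbitrary and $Mp$ is closed and convex, $z-p-Fp\in Mp$. Thus $Y$ is open.

Finally, if $F$ is strongly η-monotone, then $F-\varepsilon I$ is η-monotone for small $\varepsilon>0$. The maximality of $F-\varepsilon I+M$ gives a solution of (2.1), and strong η-monotonicity gives uniqueness. □

**Remark 4.9.** In case (I) of Section 2, condition (4.2) of [10] makes $I-\rho F$ Lipschitz continuous with a constant $q<\delta/\tau$. Then

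$$\rho\langle Fu-Fv,\eta(u,v)\rangle\ge(\delta-q\tau)\|u-v\|^2.$$

For locally regular kernels, Theorem 4.8 therefore contains the existence assertion of [10] in this case. It needs neither the Lipschitz continuity of $F$ nor a relation between the constants.

We finish by showing that the hypotheses are needed.

**Example 4.10.** Regard a complex Hilbert space as a real one, and let $P$ be the projection onto its unit ball. The kernel

$$\eta(u,v)=u-v+\tfrac i2P(u-v)$$

is regular, with $\delta=1/2$ and $\tau=3/2$. For a unit vector $e$, the segment joining $\eta(e,0)$ and $\eta(-2e,0)$ misses $0$. Hence the convexity assumptions mentioned in Section 1 fail.

Put $v_k=\exp(2\pi ik/3)e$ and $x_k=(\frac13-i)v_k$ for $k=0,1,2$. For $j\ne k$,

$$\langle x_k-x_j,\eta(v_k,v_j)\rangle=3\Big(\frac13-\frac1{2\sqrt3}\Big)>0.$$

The average with equal weights has $b(g)=0$ and $c(0)=1/6$. By (B), no maximal η-monotone mapping has these three pairs in its graph. Compare [5] for a similar phenomenon with accretive operators.

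(a) Assign the value $x_k$ on a small ball about each $v_k$, and take an inextensible extension by Zorn's lemma. Its domain has interior points, but it is not maximal η-monotone. So η-convexity cannot be omitted from Theorem 4.2.

(b) Let $H=\ell^2$. The barycenters of the domain of a finite η-monotone graph form a compact set. At any point $u$ outside this set, the finitely many vectors $\eta(u,v_j)$ can be strictly separated from $0$. A large multiple of the separating vector can then be added as a value at $u$. Starting from the three pairs above, induction and Zorn's lemma give an inextensible mapping with dense domain that is not maximal η-monotone. So the interior assumption cannot be omitted either.

**Example 4.11.** *On a separable infinite-dimensional Hilbert space there are a standard kernel η, Lipschitz continuous on $H\times H$, and a continuous η-monotone mapping $F:H\to H$ such that $I+\lambda F$ is onto for no $\lambda>0$.*

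Write $H=\bigoplus_{n\ge0}E_n$ with each $E_n$ infinite-dimensional, and let $Q_n$ be the projection onto $\bigoplus_{j\ge n}E_j$. The Gaussian kernel is positive definite [21]. So there are a separable Hilbert space $K$ and a mapping $\Gamma:H\to K$, whose range spans a dense subspace, such that

$$\langle\Gamma u,\Gamma v\rangle=\exp(-\|u-v\|^2).$$

Let $K_n$ be the closed span of $\Gamma(\ker Q_n)$, put $K_{-1}=\{0\}$, and let $R_n$ be the projection onto $K_n^\perp$. The spaces $K_n$ increase and have dense union. The projection of $\Gamma u$ onto $K_n$ is $\exp(-\|Q_nu\|^2)\Gamma(u-Q_nu)$, so

$$\|R_n\Gamma u\|^2=1-\exp(-2\|Q_nu\|^2).$$

Choose a linear isometry $T:\ell^2(\mathbb Z;K\otimes K)\to H$ that maps $\ell^2(\mathbb Z;(K_n\ominus K_{n-1})\otimes K)$ into $E_n$ for each $n$. With $\Phi u=\Gamma u\otimes\Gamma u$, define

$$Fu=T\Big(2^{-k/2}\big(\Phi(2^ku)-\Phi(0)\big)\Big)_{k\in\mathbb Z}.$$

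Let $w=u-v\ne0$. The $k$th term of $Fu-Fv$ has squared norm at most $2^{-k}\min\{2,4^{k+1}\|w\|^2\}$. Hence $\|Fu-Fv\|^2\le A\|w\|$ for some constant $A\ge1$.

If $Q_nw\ne0$, choose $k$ with $2\le2^k\|Q_nw\|<4$, and put $u'=2^ku$, $v'=2^kv$. One of $\|Q_nu'\|,\|Q_nv'\|$ is at least $1$, and $0<\langle\Gamma u',\Gamma v'\rangle\le\exp(-4)$. Thus

$$\|(R_n\otimes I)(\Phi u'-\Phi v')\|^2\ge(1-\exp(-4))\big(\|R_n\Gamma u'\|^2+\|R_n\Gamma v'\|^2\big)\ge\tfrac12.$$

It follows that

$$\|Q_{n+1}(Fu-Fv)\|^2\ge\|Q_nw\|/8\qquad(n\ge0).\tag{4.12}$$

In particular, $\|Fu-Fv\|^2\ge\|w\|/8$.

Let $e$ and $f$ be the unit vectors in the directions of $w$ and $Fu-Fv$. Put $\theta=1/(32A)$, and let $n$ be the last index with $\|Q_ne\|\ge\theta$. By (4.12), $\|Q_{n+1}f\|\ge2\theta$, whereas $\|Q_{n+1}e\|<\theta$. Hence $\|e+f\|\ge\theta$, that is, $1+\langle e,f\rangle\ge\theta^2/2$.

Let $\chi:(0,\infty)\to[0,1]$ be Lipschitz continuous, compactly supported, and equal to $1$ on $[1/N,N]$. Define $d(u,v)$ by multiplying the $k$th term of $Fu-Fv$ by $\chi(2^k\|w\|)$. The bounds on the terms decay geometrically on both sides of $2^k\|w\|=1$. So for a fixed large $N$, the unit vector $\tilde f=d/\|d\|$ satisfies $\|\tilde f-f\|\le\theta^2/4$ for all $u\ne v$. Set

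$$\eta(u,v)=\|w\|(e+\tilde f),\qquad\eta(u,u)=0.$$

This kernel is skew, and

$$\|\eta(u,v)\|\le2\|w\|,\qquad\langle\eta(u,v),e\rangle\ge\tfrac14\theta^2\|w\|,\qquad\langle\eta(u,v),f\rangle\ge\tfrac14\theta^2\|w\|.\tag{4.13}$$

Thus η is standard and $F$ is η-monotone.

Only boundedly many terms occur in $d$, and in each of them $2^k$ is comparable to $1/\|w\|$. Off the diagonal, the local Lipschitz constant of $d$ is therefore $O(\|w\|^{-1/2})$, while $\|d\|$ is comparable to $\|w\|^{1/2}$. The local Lipschitz constants of η are consequently bounded off the diagonal. Since η is continuous on the diagonal, it is Lipschitz continuous on $H\times H$.

Finally, pair $w+\lambda(Fu-Fv)$ with $\eta(u,v)$ and use (4.13). This gives

$$\|w+\lambda(Fu-Fv)\|\ge\tfrac18\lambda\theta^2\|Fu-Fv\|\ge\tfrac18\lambda\theta^2(\|w\|/8)^{1/2}.$$

If $I+\lambda F$ were onto, its inverse $J$ would satisfy $\|Jz-Jz'\|\le C\|z-z'\|^2$ on all of $H$. It would then be constant, which is impossible.
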